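# Asymptotic Risk Analysis of the Sparse Representation Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse representation classifier (SRC) approximates a test point, up to a tolerance $\varepsilon$, by a combination of training points with least $\ell_1$ norm, and outputs the class that reconstructs the point best. Its known guarantees require geometrically separated classes. We determine its large-sample behavior without separation. If the tolerance stays bounded away from zero, then for every distribution SRC is asymptotically at least as accurate as the nearest neighbor rule, so it obeys the Cover–Hart bound. For every other sequence of tolerances, there is a noiseless problem in $\mathbb R^3$ on which its risk has limit superior $1$. For data on $k$-dimensional manifolds we find the exact limiting risk: SRC acts as a vote among $1+\mathrm{Bin}(k,1-\varepsilon)$ labels with uniformly random weights. Its worst-case excess risk is therefore of order $k^{-1/2}$, whatever the ambient dimension and the number of classes.

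**Keywords:** Sparse Representation, Classification, Cover–Hart Bound, Intrinsic Dimension

## 1 Introduction

A classifier uses labeled examples to predict the labels of objects it has not seen. Formally, we observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$, with $X\in\mathbb R^D$ and $Y\in\{1,\dots,K\}$. From these we build a rule $\hat f_n$ that should agree with $Y$ at $X$.

One family of rules compares how well the different classes reconstruct the test point. Its best known member is the sparse representation classifier (SRC) of Wright, Yang, Ganesh, Sastry and Ma [15]. It was designed for face recognition, where the images of one person lie near a low-dimensional subspace. A sparse combination of training images that reproduces a new image should then use mostly images of the right person.

The theory of SRC has followed this reasoning. Conditions under which $\ell_1$ minimization selects points of the correct subspace are given in [9, 16]. Shen, Chen, Dong and Priebe [13] weaken the subspace model to conditions on principal angles and deduce consistency. All of these results need the classes to be separated, and they do not bound the error when classes overlap or labels are noisy. It has also been argued, on experimental grounds, that the $\ell_1$ norm is inessential and that the $\ell_2$ norm serves equally well [17].

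To state what is missing, let $\eta_y(x)=\mathbb P(Y=y\mid X=x)$. The risk of $\hat f_n$, averaged over the training set, and the Bayes risk are
$$R_n=\mathbb P(\hat f_n(X)\ne Y),\qquad R^*=\mathbb E\big[1-\max_y\eta_y(X)\big].$$
The risk of the nearest neighbor rule converges to
$$R^{(1)}=\mathbb E\big[1-\|\eta(X)\|^2\big]\le R^*\Big(2-\frac{K}{K-1}R^*\Big).$$
Cover and Hart [4] proved this under a continuity assumption, and Stone's work [14] extended it to all distributions (see [5, Chapter 5]). Does SRC have such a guarantee, and what is its limiting risk? To our knowledge both questions have been open.

The closest results concern a different rule, linear interpolation on a Delaunay triangulation. Liu and Yin [11] give a Cover–Hart bound for it under continuity assumptions. Belkin, Hsu and Mitra [2] bound its limiting excess risk by $O(D^{-1/2})$ for regular, full-dimensional distributions. These results are not distribution-free and do not adapt to intrinsic dimension.

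In this paper we answer the first question with a necessary and sufficient condition on the tolerance. We answer the second with an explicit formula, valid for data on any countable union of manifolds and for arbitrary $\eta$. Section 2 gives the algorithm and the results, and Sections 3 and 4 give the proofs.

## 2 The SRC Algorithm and its Asymptotic Risk

SRC normalizes its inputs, so we let $X$ take values in the unit sphere $S^{D-1}$, $D\ge2$, and write $\mu$ for its law. SRC also cannot distinguish $x$ from $-x$, so we assume throughout that $\eta(-x)=\eta(x)$. This is no restriction when the data lie in an open hemisphere, as images with nonnegative pixels do. The numbers $D$ and $K$ are fixed as $n\to\infty$.

### 2.1 The SRC Algorithm

**Algorithm 1 (Sparse Representation Classification [15]).**

*Input:* training data, a test point $x\in S^{D-1}$, and a tolerance $\varepsilon\in[0,1)$.

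1. Find a solution $c$ of
$$\min_{c\in\mathbb R^n}\|c\|_1\quad\text{subject to}\quad\Big\|x-\sum_i c_iX_i\Big\|\le\varepsilon.\tag{1}$$
2. Output a class $y$ that minimizes the residual $\big\|x-\sum_{i:Y_i=y}c_iX_i\big\|$, breaking ties uniformly at random.

If (1) has several solutions, any measurable choice that ignores the labels is allowed. If it has none, the output is arbitrary.

### 2.2 The Main Theorems

From now on $R_n$ denotes the risk of Algorithm 1.

**Theorem 1.** *Let the tolerance at sample size $n$ be $\varepsilon_n\in[0,1)$.*

*(a) If $\liminf_n\varepsilon_n>0$, then for every distribution,*
$$\limsup_n R_n\le R^{(1)}\le R^*\Big(2-\frac K{K-1}R^*\Big).$$

*(b) If $\liminf_n\varepsilon_n=0$ and $D\ge3$, there is a two-class distribution, supported in an open hemisphere, with $R^*=0$ and $\limsup_nR_n=1$.*

In particular, SRC with a fixed positive tolerance is consistent on every noiseless problem, with no condition on subspaces, angles or margins. Part (b) includes exact $\ell_1$ minimization, $\varepsilon_n=0$.

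**Definition 1.** We call $\mu$ *rectifiable* if $\mu=\mu_1+\dots+\mu_{D-1}$, where each $\mu_k$ is zero or has a density with respect to $k$-dimensional volume on a countable union of $k$-dimensional $C^1$ submanifolds. The $\mu_k$ are mutually singular, so almost every $x$ has a well-defined dimension $k(x)$.

This covers densities on the sphere, on unions of subspaces and on curved manifolds. The pieces may intersect and may have different dimensions.

**Definition 2.** Let $J\sim\mathrm{Bin}(k,1-\varepsilon)$. Given $J$, let $W=(W_0,\dots,W_J)$ be uniform on the probability simplex. Attach to these weights independent labels with law $q$, and let the class of largest total weight win. We write $\ell_{k,\varepsilon}(q)$ for the probability that the winner differs from one more independent label with law $q$.

**Theorem 2.** *Fix $\varepsilon$. Suppose that either $0<\varepsilon<1$ and $\mu$ is rectifiable, or $\varepsilon=0$ and $\mu$ has a density on $S^{D-1}$.*

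*(a) For $\mu$-almost every $x$, the number of nonzero coefficients in (1) and their sorted absolute values converge jointly in distribution to $J+1$ and the sorted entries of $(1-\varepsilon)W$, with $k=k(x)$.*

*(b) For every measurable $\eta$,*
$$\lim_nR_n=R_\infty:=\mathbb E\big[\ell_{k(X),\varepsilon}(\eta(X))\big].$$

For two classes and odd $m$, let $R^{(m)}$ be the limiting risk of the $m$-nearest neighbor rule. It is the error probability of a majority vote among $m$ independent labels with law $\eta(X)$ [5, Chapter 5].

**Corollary 3.** *Assume the hypotheses of Theorem 2.*

*(a) If $k(X)\ge k$ almost surely, then*
$$R_\infty-R^*\le2\sqrt{\frac{R^{(1)}}{(1-\varepsilon)(k+1)}}.$$

*(b) If $K=2$ and $k(X)=k$ almost surely, then with $p=(1-\varepsilon)/2$,*
$$R_\infty=\sum_{N=0}^k\binom kNp^N(1-p)^{k-N}R^{(2\lfloor N/2\rfloor+1)}.$$
*Hence $R_\infty=R^*$ if and only if $\eta_1(X)\in\{0,\frac12,1\}$ almost surely.*

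*(c) For fixed $\varepsilon$ and all large $k$, some two-class distribution of dimension $k$ has $R_\infty-R^*\ge0.24/\sqrt{(1-\varepsilon)k}$.*

For $k=1$, part (b) gives $R_\infty=R^{(1)}$. So Theorem 1(a) is tight for every fixed tolerance.

### 2.3 Discussions

Theorem 2 shows that SRC chooses its own number of neighbors according to the intrinsic dimension at the test point. As an example, take two classes whose labels are flipped with probability $0.1$, and $\varepsilon=0$. The nearest neighbor rule has limiting risk $0.18$ in every dimension. By Corollary 3(b), SRC has limiting risk $0.180$, $0.166$, $0.139$ and $0.114$ for $k=1,2,4$ and $8$.

**The role of sparsity.** Theorem 1(a) fails if $\|c\|_1$ is replaced by $\|c\|_p$ for any $p>1$. Take unit vectors with $u=v+w$. Put class 1 at $u$ with mass $\pi$, and class 2 at $v$ and $w$ with equal masses. Let $n_u,n_v,n_w$ be the sample counts.

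At $x=u$, let $s$ be the total coefficient on the copies of $u$. Comparing with the representation $v+w$ gives
$$|s|^pn_u^{1-p}\le n_v^{1-p}+n_w^{1-p}.$$
If $\pi$ is small, then eventually $|s|<(1-\varepsilon)/2$. The residual of class 1 is at least $1-|s|$, and that of class 2 is at most $\varepsilon+|s|$. So $u$ is misclassified although $R^*=0$. For distribution-free guarantees, the $\ell_1$ norm is thus essential.

**Extensions.** Theorems 1(a) and 2 also hold for the Lasso form $\min\frac12\|x-\sum c_iX_i\|^2+\lambda\|c\|_1$ with fixed $\lambda\in(0,1)$, with $\lambda$ in place of $\varepsilon$. Once a training point is close to $x$, the Lasso solution is nonzero and solves (1) with $\varepsilon$ equal to its residual norm. The optimality conditions give $\varepsilon\cos\beta=\lambda$, with $\beta$ as in Lemma 1. Thus $\varepsilon\ge\lambda$ and $\varepsilon\to\lambda$, and $\varepsilon$ depends neither on the labels nor on the order of the sample. The proofs use nothing more.

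**Earlier techniques.** The polytope view of $\ell_1$ minimization is due to Donoho [6], and a related regression problem is linked to Delaunay triangulations in [12]. Lemma 2 adapts Stone's cone argument [14]. The nested layout in Section 3.3 is in the manner of Preiss's example for nearest neighbors in infinite dimensions (see [3]). The uniformity of barycentric weights was used in [2]. The partition in Lemma 5 is Edelsbrunner's mixed complex [7], and the binomial identity for its volumes, which we rederive, appears in [8].

## 3 Proof of Theorem 1

### 3.1 Notations

Let $d$ be geodesic distance on the sphere. We use the fact that the exponential map of the sphere is $1$-Lipschitz. Put $\mathcal Z=\{\pm X_1,\dots,\pm X_n\}$ and $r=d(x,\mathcal Z)$. At the random test point $x=X$, we have $r\to0$ in probability for every $\mu$ [5, Lemma 5.1].

For a solution $c$ of (1), put $t=\|c\|_1$. Call $i$ *active* if $c_i\neq0$, and in that case put $Z_i=\operatorname{sign}(c_i)X_i$. The first lemma places the active points on the boundary of an empty cap.

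**Lemma 1.** *(a) Suppose that (1) is feasible and, if $\varepsilon=0$, that the $X_i$ span $\mathbb R^D$. There is a unit vector $e$, unique when $\varepsilon>0$, such that, with $\beta=d(e,\mathcal Z)$ and $\gamma=d(e,x)$, every solution satisfies*
$$x=\varepsilon e+\sum_i|c_i|Z_i,\qquad d(e,Z_i)=\beta\ \text{ for active }i,\qquad\gamma\le\beta\le\frac\pi2.\tag2$$

*(b) If $\varepsilon\ge\varepsilon_0>0$ and $r\le\varepsilon_0/4$, then (1) is feasible and*
$$1-\varepsilon\le t\le1-\varepsilon+r,\qquad\gamma\le(1-\varepsilon_0/2)\beta,\qquad\beta\le2r/\varepsilon_0\le1/2.$$

*Proof.* (a) Let $P=\operatorname{conv}\mathcal Z$ and $\hat x=\sum c_iX_i\in tP$. Then $t\ge\|\hat x\|\ge1-\varepsilon>0$.

If $\varepsilon>0$, then $tP$ does not meet the open ball of radius $\varepsilon$ about $x$, since a point of the intersection could be scaled down. So $\hat x$ is the projection of $x$ onto $tP$, and $e=(x-\hat x)/\varepsilon$ is a unit outer normal of $tP$ at $\hat x$. If $\varepsilon=0$, then $\hat x=x$ lies on the boundary of $tP$, and we take any unit outer normal $e$ there.

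In both cases the convex combination $\hat x/t$ of the $Z_i$ maximizes $\langle e,\cdot\rangle$ over $P$. Hence so does each active $Z_i$, which means $d(e,Z_i)=\beta$. The symmetry of $\mathcal Z$ gives $\beta\le\pi/2$. Finally, $\cos\gamma=\varepsilon+t\cos\beta\ge\cos\beta$.

(b) If $Z\in\mathcal Z$ is nearest to $x$, then $\|x-(1-\varepsilon+r)Z\|\le r+(\varepsilon-r)=\varepsilon$. So (1) is feasible and $t\le1-\varepsilon+r\le1-\varepsilon_0/2$. The components of (2) orthogonal to $e$ give
$$\sin\gamma\le t\sin\beta\le\sin(t\beta),$$
so $\gamma\le t\beta$. Together with $\beta\le\gamma+r$, this gives the last bound. ∎

We call $i$ a *candidate* if $X_i$ or $-X_i$ is at distance $\beta$ from $e$, and write $A$ for the set of candidates. Every active index is a candidate. For $\varepsilon>0$, the set $A$ does not depend on which solution is chosen.

### 3.2 Proof of Theorem 1(a)

We may assume that $\varepsilon_n\ge\varepsilon_0>0$ for all $n$. Take $x=X$, and let $G$ be the event $\{0<r\le\varepsilon_0/4\}$.

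**Lemma 2.** *There is $C=C(D,\varepsilon_0)$ such that, for all $n$ and all measurable $f\ge0$,*
$$\mathbb E\Big[\mathbf 1_G\sum_{i\in A}f(X_i)\Big]\le C\,\mathbb Ef(X).$$

*Proof.* Write $X_0=X$. For $1\le j\le n$, consider the problem with test point $X_j$ and training points $(X_l)_{0\le l\le n,\,l\ne j}$. Say that $j$ *uses* $z\in\{X_0,-X_0\}$ if $G$ holds for this problem and $d(e,z)=\beta$. By exchangeability, it suffices to bound the number of $j$ that use a given $z$.

Partition the unit tangent directions at $z$ into finitely many sectors of angular diameter at most $\varepsilon_0/5$. Their number depends only on $D$ and $\varepsilon_0$. Suppose that $j\ne l$ both use $z$, that $X_j$ and $X_l$ lie in the same sector as seen from $z$, and that $d(z,X_l)\le d(z,X_j)$. Both distances are positive because $G$ holds.

Let $e$ and $\beta$ belong to the test point $X_j$, so that $0<d(z,X_j)\le2\beta\le1$. Extend the geodesic from $z$ through $X_l$ to the point $v$ with $d(z,v)=d(z,X_j)$. Then $d(v,X_j)\le2\beta\varepsilon_0/5$, and Lemma 1(b) gives
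$$d(e,v)\le\big(1-\tfrac{\varepsilon_0}2+\tfrac{2\varepsilon_0}5\big)\beta<\beta.$$
Now $X_l=az+bv$ with $a\ge0$, $b>0$ and $a+b\ge1$. Hence $\langle e,X_l\rangle>\cos\beta$. This is impossible, because $X_l$ is a training point for $X_j$. So each sector contains at most one user of $z$. ∎

**Lemma 3.** *Let $T_n=\sum_{i\in A}\|\eta(X_i)-\eta(X)\|_1$ if $r\le\varepsilon_0/4$, and $T_n=0$ otherwise. Then $T_n\to0$ in probability.*

*Proof.* If $r=0$, then $\beta=\gamma=0$, all candidates equal $\pm X$, and $T_n=0$. So we may work on $G$.

Let $g$ be an even continuous function with values in $\mathbb R^K$. Let $\omega$ be its modulus of continuity in the $\ell_1$ norm, and put $\tau=\mathbb E\|\eta(X)-g(X)\|_1$. Up to sign, every candidate is within $2\beta\le4r/\varepsilon_0$ of $X$. Therefore
$$T_n\le\sum_{i\in A}\|(\eta-g)(X_i)\|_1+|A|\,\omega(4r/\varepsilon_0)+|A|\,\|(\eta-g)(X)\|_1.$$
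Lemma 2 with $f=1$ gives $\mathbb P(G,\,|A|>M)\le C/M$. Using Lemma 2 again and Markov's inequality,
$$\limsup_n\mathbb P(T_n>3\delta)\le\frac CM+\frac{(C+M)\tau}\delta .$$
Since $\eta$ is even, $\tau$ can be made arbitrarily small. Then let $M\to\infty$. ∎

The next lemma shows that a monotone vote is at least as accurate as a single voter.

**Lemma 4.** *Let $I$ be a nonempty finite set. Let $\phi:2^I\to\mathbb R$ satisfy $\phi(S)>\phi(S')$ whenever $S\subsetneq S'$. Give the elements of $I$ independent labels with law $q$, and let $S_y$ be the set with label $y$. Let $\hat y$ be a uniformly random minimizer of $\phi(S_y)$. Then $\mathbb E\,q_{\hat y}\ge\|q\|^2$.*

*Proof.* A class with $S_y=\emptyset$ never wins, and the other classes have distinct sets. So we may break ties by independent uniform keys attached to the subsets of $I$. Condition on these keys, and put $\pi_y=\mathbb P(\hat y=y)$. We claim that
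$$q_a\ge q_b\quad\Longrightarrow\quad\pi_aq_b\ge\pi_bq_a.\tag3$$
This is trivial if $a=b$ or $q_b=0$. Otherwise, condition on $I'=S_a\cup S_b$ and on all labels outside $I'$.

Let $\mathcal F$ be the family of $S\subseteq I'$ such that $a$ wins when $S_a=S$. This family is increasing, and $b$ wins exactly when $S_b\in\mathcal F$. In particular, $\mathcal F$ does not contain a set together with its complement in $I'$.

Let $h(u)$ be the probability of $\mathcal F$ when each element is included independently with probability $u$. Then $h(1/2)\le1/2$. With $u=q_a/(q_a+q_b)\ge1/2$, the conditional winning probabilities of $a$ and $b$ are $h(u)$ and $h(1-u)$. Both vanish if $\mathcal F$ is empty.

Otherwise we use the following fact: for a nonempty increasing family, $\log h(u)/\log u$ is nonincreasing on $(0,1)$ [10, Theorem 2.38]. Write $h(1/2)=2^{-s}$ with $s\ge1$. The fact gives
$$\frac{h(u)}u\ge u^{s-1}\ge(1-u)^{s-1}\ge\frac{h(1-u)}{1-u}.$$
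Averaging over the conditioning proves (3). Consequently,
$$2\Big(\sum_y\pi_yq_y-\|q\|^2\Big)=\sum_{a,b}(q_a-q_b)(\pi_aq_b-\pi_bq_a)\ge0.\qquad∎$$

*Proof of Theorem 1(a).* Condition on $X,X_1,\dots,X_n$, and suppose $r\le\varepsilon_0/4$. Let $I$ be the active set, which is nonempty. By (2), a class whose active indices form the set $S$ has residual
$$\phi(S)=\Big\|\varepsilon_n e+\sum_{i\in I\setminus S}|c_i|Z_i\Big\|.$$
The vectors $e$ and $Z_i$ have pairwise angles at most $2\beta\le1<\pi/2$. So $\phi$ is strictly decreasing.

The joint law of the active labels is within $T_n$, in total variation, of independent labels with law $\eta(X)$. By Lemma 4, the conditional error probability is at most $1-\|\eta(X)\|^2+\min(T_n,1)$. Hence
$$R_n\le R^{(1)}+\mathbb E\min(T_n,1)+\mathbb P(r>\varepsilon_0/4),$$
and the last two terms tend to zero. ∎

### 3.3 Proof of Theorem 1(b)

It suffices to treat $D=3$, since $S^2$ embeds in $S^{D-1}$. We construct a measure on the planar unit disc and move it to the sphere by $\Gamma(a)=(1,a)/\sqrt{1+\|a\|^2}$. This map is bi-Lipschitz on bounded sets and takes triangles to spherical triangles. All constants in $O(\cdot)$ below are absolute.

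**A planar template.** Put $h_0=0$. For $l\ge1$, put
$$h_l=(8^l,8^{-l}),\qquad L_l(v)=\tfrac12\big(8^{-l}v_1+8^lv_2\big).$$
Then
$$L_l(h_0)=0,\qquad L_l(h_l)=1,\qquad L_l(h_{l'})>4\quad\text{for }l'\notin\{0,l\}.\tag4$$
If $1\le l'<l<l''$, then $h_l$ is a positive combination of $h_{l'}$ and $h_{l''}$. By (4) the two coefficients sum to less than $1$. So $h_l$ is interior to the triangle $h_0h_{l'}h_{l''}$.

For $m\ge1$, set
$$\alpha_m=2^{-3^m},\qquad N_m=\alpha_m^{-2},\qquad M_m=\alpha_m^{-3},\qquad H_m=8^{M_m+1}.$$
For $1\le l\le M_m$, both $\|h_l\|$ and $\|L_l\|$ are at most $H_m$. Choose $0<\delta_m\le1/(mH_m)$ with the following property: whenever $1\le l'<l<l''\le M_m$, every triangle with vertices within $\delta_m$ of $h_0,h_{l'},h_{l''}$ contains the disc of radius $2\delta_m$ about $h_l$. Put $\kappa_m=H_m^2/\delta_m$.

**The distribution.** At each stage we have finitely many disjoint closed discs, each with a mass and a color in $\{1,2\}$. We start from the unit disc, with mass $1$ and color $1$. Stage $m$ has three steps.

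1. Choose $n_m>n_{m-1}$ such that $\varepsilon_{n_m}H_m\kappa_m\le1/m$ and every current disc has mass at least $N_m/n_m$. This is possible because $\liminf\varepsilon_n=0$.
2. Divide the mass of each disc into parts of size between $N_m/n_m$ and $2N_m/n_m$. Place the parts at distinct interior points of the disc, called *sites*.
3. Replace each site $p$ by the discs of radius $\delta_ms_m$ centered at $p+s_mh_l$, for $0\le l\le M_m$. The disc of index $0$ receives a fraction $\alpha_m$ of the site's mass and changes color. The other discs share the remaining mass equally and keep the color.

Here $s_m>0$ is so small that the new discs lie inside the old ones, and that $m\kappa_ms_m$ is less than $1$ and less than the distance between any two sites.

The nested discs define a probability measure. A random point changes color at stage $m$ with probability $\alpha_m$, so almost surely its color is eventually constant. Let $X$ be the image of the point under $\Gamma$, and let $Y$ be its final color. Then $Y$ is a function of $X$, so $R^*=0$.

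**A likely event.** Take $n=n_m$. Let $p$ and $l$ be the site and index of the test point at stage $m$. The number of training points from site $p$ is binomial with mean in $[N_m,2N_m]$. With probability tending to $1$, the following hold.

- We have $l\ge1$, and no training point from $p$ has index $l$. This fails with probability at most $\alpha_m+2N_m/M_m$.
- There are training points from $p$ with indices $0,l',l''$ such that $1\le l'<l<l''$. Indeed, $N_m\alpha_m\to\infty$, and among $N+1$ independent identically distributed indices a given one is the strict minimum or maximum with probability at most $2/(N+1)$.
- Neither the test point nor a training point from $p$ changes color after stage $m$. This fails with probability $O(N_m\alpha_m^3)$.

We show that SRC errs on this event when $m$ is large.

**All active points are nearby.** The three training points just found span a spherical triangle of diameter $\Delta=O(H_ms_m)$. It contains a cap about $x$ whose radius $\rho$ is of order $\delta_ms_m$. In particular they span $\mathbb R^3$, and Lemma 1(a) applies.

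Suppose $\gamma>\rho$, and let $v$ be the point at distance $\rho$ from $x$ in the direction of $e$. It is a nonnegative combination of the three vertices. Taking inner products with $v$ shows that the coefficients sum to at most $1/\cos\Delta$. Therefore
$$\cos(\gamma-\rho)=\langle e,v\rangle\le\frac{\cos\beta}{\cos\Delta}\le\frac{\cos\gamma}{\cos\Delta},$$
and so $\sin\gamma\sin\rho\le1/\cos\Delta-\cos\rho=O(\Delta^2)$. This gives
$$\gamma=O(\Delta^2/\rho)=O(\kappa_ms_m).$$
The same bound holds trivially if $\gamma\le\rho$.

Since $\beta\le\gamma+\Delta$, the point $e$ and all active $Z_i$ lie within $O(\kappa_ms_m)=o(1)$ of $x$. By the choice of $s_m$, for large $m$ every active $X_i$ comes from site $p$ and has $c_i>0$.

**The wrong class wins.** Write $x=\Gamma(a)$, $e=\Gamma(a_e)$ and $X_i=\Gamma(a_i)$. Dividing (2) by the first coordinate of $x$ gives a convex combination
$$a=b_ea_e+\sum_ib_ia_i,\qquad b_e=(1+o(1))\varepsilon_{n_m},\qquad b_i=(1+o(1))c_i,$$
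where the $o(1)$ terms are uniform in $i$.

Apply the affine function $\Lambda(v)=L_l(v-p)/s_m$. We have $\Lambda(a)\le1+1/m$ and
$$|b_e\Lambda(a_e)|=O(\varepsilon_{n_m}H_m\kappa_m)=O(1/m).$$
By (4), $\Lambda(a_i)\ge-1/m$ for active points of index $0$, and $\Lambda(a_i)\ge4-1/m$ for the other active points. So the coefficients of the latter points sum to at most $1/4+o(1)$, while all the $c_i$ sum to $1+o(1)$.

The active points of nonzero index are exactly those with the label of the test point. All active points are within $o(1)$ of $x$. Thus the correct class has residual at least $3/4-o(1)$, and the wrong class has residual at most $1/4+o(1)$. Hence $R_{n_m}\to1$. ∎

## 4 Proof of Theorem 2 and Corollary 3

### 4.1 The Limiting Problem

Let $\Pi$ be a Poisson process of unit intensity in $\mathbb R^k$. For $z\in\mathbb R^k$, let $\sigma(z)$ be the set of points of $\Pi$ nearest to $z$. Almost surely, any $k+1$ points of $\Pi$ are affinely independent and no $k+2$ lie on a sphere. So every $\sigma(z)$ is affinely independent.

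**Lemma 5.** *Let $0\le\varepsilon<1$. Almost surely there is exactly one pair $(z,w)$, with $w$ a probability vector on $\sigma(z)$, such that*
$$0=\varepsilon z+(1-\varepsilon)\sum_{u\in\sigma(z)}w_uu.\tag5$$
*Up to the order of the weights, $(|\sigma(z)|-1,\,w)$ has the law of $(J,W)$ in Definition 2.*

*Proof.* First let $\varepsilon>0$. The function $\Psi(z)=\max_{u\in\Pi}\big(\langle z,u\rangle-\|u\|^2/2\big)$ is finite and convex, and $\partial\Psi(z)=\operatorname{conv}\sigma(z)$. So $v\in\varepsilon z+(1-\varepsilon)\operatorname{conv}\sigma(z)$ exactly when $z$ minimizes the strongly convex function
$$\tfrac\varepsilon2\|z\|^2+(1-\varepsilon)\Psi(z)-\langle v,z\rangle.$$
Hence each $v\in\mathbb R^k$ determines exactly one $z$ and, by affine independence, exactly one $w$. Equivalently, with $V_\sigma=\{z:\sigma(z)=\sigma\}$, the sets
$$C_\sigma=\varepsilon V_\sigma+(1-\varepsilon)\operatorname{conv}\sigma$$
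partition $\mathbb R^k$.

Let $|\sigma|=j+1$. Then $V_\sigma$ lies in a $(k-j)$-dimensional flat orthogonal to $\operatorname{conv}\sigma$, so $C_\sigma$ is an orthogonal product. Let $B$ be a permutation-invariant Borel subset of the $j$-dimensional probability simplex, and let $U_j(B)$ be its uniform probability. The part $C_\sigma(B)$ of $C_\sigma$ on which $w\in B$ has volume
$$\varepsilon^{k-j}(1-\varepsilon)^j\operatorname{vol}_{k-j}(V_\sigma)\operatorname{vol}_j(\operatorname{conv}\sigma)\,U_j(B).$$

Let $Q=[0,1)^k$, and let $\bar\sigma$ be the centroid of $\sigma$. In the following sums, $\sigma$ ranges over sets of size $j+1$. By stationarity, the solution of (5) satisfies
$$\begin{aligned}
\mathbb P\big(|\sigma(z)|=j+1,\ w\in B\big)
&=\sum_{m\in\mathbb Z^k}\mathbb E\sum_{\bar\sigma\in Q+m}\operatorname{vol}\big(C_\sigma(B)\cap Q\big)\\
&=\sum_{m\in\mathbb Z^k}\mathbb E\sum_{\bar\sigma\in Q}\operatorname{vol}\big(C_\sigma(B)\cap(Q-m)\big)\\
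&=a_j\,\varepsilon^{k-j}(1-\varepsilon)^j\,U_j(B),
\end{aligned}$$
where $a_j=\mathbb E\sum_{\bar\sigma\in Q}\operatorname{vol}_{k-j}(V_\sigma)\operatorname{vol}_j(\operatorname{conv}\sigma)$.

The numbers $a_j$ do not depend on $\varepsilon$, and $\sum_ja_j\varepsilon^{k-j}(1-\varepsilon)^j=1$ for every $\varepsilon\in(0,1)$. The polynomials in this sum are linearly independent, so $a_j=\binom kj$.

For $\varepsilon=0$, the nonempty sets $C_\sigma$ are the faces of the Delaunay triangulation of $\Pi$. Almost surely the origin lies in exactly one of them. That face has dimension $k$, and $z$ is its circumcenter. The same computation with $j=k$ shows that $w$ is uniform. ∎

### 4.2 Proof of Theorem 2

**Rescaling.** Let $\tilde\mu(B)=\mu(B)+\mu(-B)$. Rectifiable measures have approximate tangent spaces almost everywhere [1, Theorem 2.83]. By the Besicovitch differentiation theorem [1, Theorem 2.22], the components of other dimensions have relative density zero at almost every point of a given component, and almost every point is a Lebesgue point of $\eta$. So $\mu$-almost every $x$ has the following two properties, with $k=k(x)$.

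- There are $\theta\in(0,\infty)$ and a $k$-dimensional subspace $T\subseteq x^\perp$ such that $h^{-k}\tilde\mu(x+h\,\cdot)$ converges vaguely, as $h\to0$, to $\theta$ times Lebesgue measure on $T$.
- We have $\int_{\|v-x\|\le h}\|\eta(v)-\eta(x)\|_1\,d\tilde\mu(v)=o(h^k)$.

Fix such an $x$, and put $h=(n\theta)^{-1/k}$ and $\Pi_n=(\mathcal Z-x)/h$. For large $n$, a given bounded set contains at most one of the two points arising from each $X_i$. The Poisson limit theorem for binomial point processes therefore shows that $\Pi_n$ converges in distribution to a unit Poisson process $\Pi$ on $T$.

By Skorokhod's theorem we may assume that $\Pi_n\to\Pi$ almost surely. The process $\Pi_n$ determines problem (1) up to order and signs. We will see that the solution is eventually unique, so the choice of solver is irrelevant.

**The cap has radius $O(h)$.** The constants here may depend on $\Pi$. Clearly $r=O(h)$. For $\varepsilon>0$, Lemma 1(b) gives $\gamma\le\beta=O(h)$.

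For $\varepsilon=0$ we have $T=x^\perp$. Since $\Pi$ affinely spans $T$, the training points eventually span $\mathbb R^D$, and Lemma 1(a) applies. There is $M<\infty$ such that every direction in $T$ is within angle $\pi/4$ of a nonzero point of $\Pi$ of norm less than $M$.

Suppose that $n$ is large and $\gamma\ge Mh$. Then some $Z\in\mathcal Z$ with $0<s=d(x,Z)<Mh$ lies, as seen from $x$, within angle $\pi/3$ of $e$. This gives
$$d(Z,e)^2\le\gamma^2+s^2-\gamma s<\gamma^2\le\beta^2,$$
a contradiction. So again $\gamma=O(h)$ and $\beta\le\gamma+r=O(h)$.

**Convergence of the coefficients.** Put $z_n=(e-x)/h$ and $u_i=(Z_i-x)/h$. These vectors are bounded, and their components along $x$ are $O(h)$. The components of (2) along $x$ and orthogonal to $x$ give
$$t\to1-\varepsilon,\qquad\varepsilon z_n+\sum_i|c_i|u_i\to0.\tag6$$

The rescaled candidates are the points of $\Pi_n$ nearest to $z_n$. Every subsequence has a further subsequence along which $z_n\to z$, the rescaled candidates converge to distinct points of $\Pi$, and the weights $|c_i|/t$ converge.

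We have $z\in T$. This follows from (6) if $\varepsilon>0$, and from $T=x^\perp$ if $\varepsilon=0$. Each point of $\Pi$ is a limit of points of $\Pi_n$, so the limits of the candidates belong to $\sigma(z)$. By (6), the limit solves (5). It is therefore the unique solution in Lemma 5, and the whole sequence converges.

All $J+1$ limiting weights are almost surely positive. So for large $n$ there are exactly $J+1$ candidates, and all are active. The corresponding $Z_i$ are affinely independent, so (2) and the value of $t$ determine $c$ uniquely. This proves part (a).

**Convergence of the risk.** A class whose active indices form the set $S$ has residual
$$\Big\|x-\sum_{i\in S}|c_i|Z_i\Big\|\longrightarrow1-(1-\varepsilon)\sum_{i\in S}W_i.$$
Almost surely, distinct subsets of the weights have distinct sums. Thus for large $n$, and for every labeling, SRC selects the class of largest limiting weight.

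For fixed $L$, sum $\|\eta(X_i)-\eta(x)\|_1$ over the $i$ for which $X_i$ or $-X_i$ is within $Lh$ of $x$. By the second property of $x$, this sum has expectation $o(nh^k)=o(1)$. The probability that some active point lies farther away is arbitrarily small for large $L$ and large $n$.

We may therefore replace the active labels by independent labels with law $\eta(x)$, changing the error probability by $o(1)$. So the error probability at $x$ tends to $\ell_{k,\varepsilon}(\eta(x))$. Dominated convergence gives part (b). ∎

### 4.3 Proof of Corollary 3

(a) In Definition 2, let $V_y$ be the total weight of class $y$. Let $\hat y$ maximize $V$ and let $y^*$ maximize $q$. Then
$$q_{y^*}-q_{\hat y}\le(q_{y^*}-V_{y^*})+(V_{\hat y}-q_{\hat y})\le\sqrt2\,\|V-q\|.$$
Since $\mathbb E[\|W\|^2\mid J]=2/(J+2)$ and $\mathbb E[1/(J+1)]\le1/((1-\varepsilon)(k+1))$,
$$\mathbb E\|V-q\|^2=(1-\|q\|^2)\,\mathbb E\|W\|^2\le\frac{2(1-\|q\|^2)}{(1-\varepsilon)(k+1)}.$$
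Put $q=\eta(X)$ and apply the Cauchy–Schwarz inequality.

(b) Given $J$, the weights are distributed as the spacings of $J$ independent uniform points in $[0,1]$. Let $\xi_0,\dots,\xi_J$ be the indicators of class 1, and let $M$ be their sum. By exchangeability, the weight of class 1 is distributed as the sum of the first $M$ spacings. This sum exceeds $1/2$ exactly when fewer than $M$ of the points lie in $[0,1/2]$. So class 1 wins with probability
$$\mathbb P\Big(\xi_0+\sum_{i=1}^J(\xi_i-b_i)>0\Big),\tag7$$
where the $b_i$ are independent fair bits.

Each difference equals $+1$, $-1$ or $0$, with probabilities $q_1/2$, $q_2/2$ and $1/2$. The number $N$ of nonzero differences has law $\mathrm{Bin}(k,p)$, and their signs act as $N$ independent labels with law $q$. Thus (7) describes their majority vote, with ties broken by $\xi_0$. This is the majority vote of $2\lfloor N/2\rfloor+1$ labels, which proves the formula. If $q_1\notin\{0,\frac12,1\}$, such a vote selects the less likely class with positive probability. Otherwise it has no excess risk.

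(c) Take the uniform distribution on $S^k$ with constant $\eta_1=\frac12-s/(2\sqrt{pk})$. The sum over $i$ in (7) is distributed as a sum of $k$ independent variables in $\{-1,0,1\}$. It has mean $-s\sqrt{pk}$ and variance $(1+o(1))pk$. By the central limit theorem, with $\Phi$ the standard normal distribution function,
$$R_\infty-R^*=(1+o(1))\,\frac{s\,\Phi(-s)}{\sqrt{pk}}.$$
For $s=3/4$ we have $\sqrt2\,s\,\Phi(-s)>0.24$. ∎

## 5 Conclusion

We determined the large-sample behavior of SRC without assuming separated classes. In dimension at least three, SRC satisfies the Cover–Hart bound for all distributions if and only if its tolerance stays bounded away from zero. On rectifiable data its limiting risk is an explicit function of the class probabilities, the intrinsic dimension $k$ and the tolerance, and its worst-case excess risk is of order $k^{-1/2}$.

These results hold for fixed $D$ as $n\to\infty$ and give no rate of convergence. Finite-sample bounds, especially with $D$ growing with $n$, remain to be found. So does the limiting risk of exact $\ell_1$ minimization on a curved manifold of positive codimension, where distant training points can enter the representation.
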